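# Canonical Dual Equilibrium Problems and Their Stability

Claude

*Autonomous unpublished manuscript*

A maximal monotone operator is usually generated by many saddle bifunctions, each with its own dual equilibrium problem. We select one of them by an explicit iteration that works in every Banach space and uses only the duality pairing. The selected bifunction is skew-symmetric up to closure, it is compatible with affine changes of variables and with products, and its dual is the bifunction selected for the inverse operator.

In reflexive spaces we then determine where an analogue of Attouch's theorem holds. Every sequence of maximal monotone operators converging to a maximal monotone operator $T$ in the bounded Hausdorff sense admits epi-convergent representative functions if and only if the domain of the Fitzpatrick function of $T$ has an interior point or $T$ has only one representative function. In these cases the Fitzpatrick transforms of the selected bifunctions Mosco converge. The condition already fails for an orthogonal projection of the plane onto a line.

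*Keywords:* Equilibrium problems, duality, saddle bifunctions, autoconjugate representatives, Attouch's theorem.

*2020 Mathematics Subject Classification:* 47H05, 49J40, 49J45, 49N15.

## 1. Introduction

Let $X$ be a real Banach space, $f$ a bifunction on $X\times X$, and $h$ a proper, convex and lower semicontinuous function. The generalized equilibrium problem asks for a point $\bar x$ such that

$$f(\bar x,y)+h(y)\ge h(\bar x),\quad\forall y\in X,\tag{EP$_f$}$$

where constraints are encoded by infinite values. Bianchi, Hadjisavvas and Pini [7] attached to it, in reflexive spaces, a dual problem of the same form:

$$\Phi_f(\bar x^*,y^*)+h^*(-y^*)\ge h^*(-\bar x^*),\quad\forall y^*\in X^*.\tag{DEP$_f$}$$

The dual bifunction $\Phi_f$ is obtained from the Fitzpatrick transform $\varphi_f$ by

$$\varphi_f(y,x^*)=\sup_{x\in X}\big(\langle x^*,x\rangle+f(x,y)\big),\qquad \Phi_f(x^*,y^*)=\sup_{y\in X}\big(\langle y^*,y\rangle-\varphi_f(y,x^*)\big).$$

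For a saddle bifunction vanishing on the diagonal, and under the usual qualification conditions, (EP$_f$) is the inclusion $0\in T\bar x+\partial h(\bar x)$, where

$$Tx=\{x^*\in X^*: f(x,y)\ge\langle x^*,y-x\rangle\ \ \forall y\in X\}.$$

Every maximal monotone operator comes from a saddle bifunction [15, 6]. In general, however, the operator determines neither $f$ nor the dual problem.

In optimization there is a preferred choice. The subdifferential $\partial F$ determines the bifunction $F(y)-F(x)$, with no reference to a norm or to coordinates. The dual bifunction is $F^*(y^*)-F^*(x^*)$, the one attached to the inverse operator [7, Example 4.9]. Moreover, by Attouch's theorem [3], in reflexive spaces the convergence of subdifferentials yields the Mosco convergence of the suitably normalized functions and of their conjugates. We ask how much of this picture remains true for arbitrary maximal monotone operators.

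The Fitzpatrick transform turns this into a question on representative functions [6], in which skew-symmetry corresponds to autoconjugacy. Autoconjugate representatives were obtained by Svaiter [21] and Penot [17] through Zorn's lemma. Penot and Zălinescu [18] gave a formula that requires a qualification condition and treats the two variables differently. Bauschke and Wang [4] gave a formula without qualification conditions, which requires reflexivity and involves the norm; see also [5, 14]. Concerning convergence, Penot and Zălinescu [19] passed from convergent representatives to convergent operators, and Visintin [22] used compactness to extract convergent subsequences of representatives. We are not aware of a characterization of the operators at which the converse passage, from operators to representatives, is possible.

Our first result assigns to every maximal monotone operator $T$, on any Banach space, an explicit autoconjugate representative $L_T$ and a saddle bifunction $f_T$ such that

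$$\varphi_{f_T}=L_T,\qquad \Phi_{f_T}=f_{T^{-1}}.$$

Here $T^{-1}$ is regarded as an operator from $X^*$ to $X$. We call the construction canonical because it commutes with all the symmetries of the monotonicity relation described in Proposition 3.3. We do not claim that it is the only such construction, and for $T=\partial F$ it need not return $F(y)-F(x)$.

Our main result, Theorem 6.3, concerns reflexive spaces and the bounded Hausdorff convergence of graphs, which is ordinary graph convergence in finite dimensions. It is a dichotomy. If the domain of the Fitzpatrick function of $T$ has an interior point, or if $T$ has a single representative, then $T_k\to T$ implies that $L_{T_k}$ Mosco converges to $L_T$. In every other case there is a sequence $T_k\to T$ for which *no* choice of representatives epi-converges. Thus the canonical choice is continuous wherever any choice can be.

Section 2 collects notation and known facts. The function $L_T$ is constructed in Section 3, and the associated equilibrium problem and its dual are discussed in Section 4. Section 5 contains a uniform continuity estimate. In Section 6 we construct the destabilizing perturbations, prove the dichotomy, and give examples.

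## 2. Preliminaries

Until a norm is mentioned, $X$ and $X^*$ may be any two real vector spaces in separating duality, endowed with their weak topologies. This covers a Banach space and its dual, and it allows us to exchange their roles without assuming reflexivity.

For $z=(x,x^*)$ and $w=(y,y^*)$ in $Z:=X\times X^*$, set

$$c(z)=\langle x^*,x\rangle,\qquad [z,w]=\langle x^*,y\rangle+\langle y^*,x\rangle.$$

Then $[z,z]=2c(z)$ and $c(z-w)=c(z)+c(w)-[z,w]$. For every real $\tau$,

$$c((1-\tau)z+\tau w)=(1-\tau)c(z)+\tau c(w)-\tau(1-\tau)c(z-w).\tag{1}$$

The conjugate of a proper function $\psi:Z\to\,]-\infty,+\infty]$ with respect to $[\cdot,\cdot]$ is

$$\psi^\sharp(z)=\sup_{w\in Z}\big([z,w]-\psi(w)\big).$$

It is convex and lower semicontinuous, and it satisfies

$$(\psi^\sharp-c)(z)=\sup_{w\in Z}\big(-c(z-w)-(\psi-c)(w)\big).\tag{2}$$

We say that $\psi$ is *autoconjugate* if $\psi^\sharp=\psi$. We say that it is *superconjugate* if $\psi^\sharp\le\psi$, that is, if $\psi(z)+\psi(w)\ge[z,w]$ for all $z,w$. Taking $w=z$ shows that superconjugate functions majorize $c$.

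Operators are identified with their graphs. Thus $T\subseteq Z$ is monotone if $c(t-t')\ge0$ for all $t,t'\in T$. Let $T$ be maximal monotone, with indicator function $\iota_T$. Its *Fitzpatrick function* is $F_T=(c+\iota_T)^\sharp$, and we write

$$\gamma_T(z)=F_T(z)-c(z)=\sup_{t\in T}\big(-c(z-t)\big),\qquad \sigma_T=F_T^\sharp.\tag{3}$$

By maximal monotonicity, $\gamma_T$ is nonnegative and vanishes exactly on $T$.

A *representative* of $T$ is a convex and lower semicontinuous function $\varphi\ge c$ that equals $c$ on $T$. Both $F_T$ and $\sigma_T$ are representatives, and every representative satisfies

$$F_T\le\varphi\le\sigma_T\tag{4}$$

(see [13, 10]). Hence $T$ has only one representative if and only if $F_T=\sigma_T$. Operators with this property are studied in [1].

In the rest of this section, $X$ is a reflexive Banach space and $\|z\|^2=\|x\|^2+\|x^*\|^2$. The form $[\cdot,\cdot]$ identifies $Z$ isometrically with its dual. Since $c(z)-c(w)=\frac12[z-w,z+w]$, we have

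$$|c(z)|\le\tfrac12\|z\|^2,\qquad |c(z)-c(w)|\le\|z-w\|\big(\|z\|+\|z-w\|\big).\tag{5}$$

Closed balls are denoted by $B(z,\rho)$. Limits and interiors refer to the norm unless otherwise stated.

We will use two known results. The first is the Minty–Rockafellar theorem in the form given in [20, Theorem 10.6]. The second is a special case of [11, Theorem 3.1].

**Theorem 2.1.** *Let $X$ be reflexive.*

(a) *If $T$ is maximal monotone and $z\in Z$, there exists $t\in T$ such that $c(z-t)=-\frac12\|z-t\|^2$.*

(b) *If $\varphi$ is autoconjugate, then $\{z:\varphi(z)=c(z)\}$ is maximal monotone and $\varphi$ is one of its representatives.*

For nonempty sets $T,T'\subseteq Z$ and $R>0$, put

$$e_R(T,T')=\sup_{t\in T\cap B(0,R)}\operatorname{dist}(t,T'),\qquad d_R(T,T')=\max\{e_R(T,T'),e_R(T',T)\},$$

where the supremum over the empty set is $0$. We write $T_k\to T$ if $d_R(T_k,T)\to0$ for every $R$. This is the *bounded Hausdorff*, or Attouch–Wets, convergence.

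**Lemma 2.2.** *Let $X$ be reflexive, and let $T$ and $T_k$ be maximal monotone.*

(i) *The point $t$ in Theorem 2.1(a) satisfies $\|z-t\|^2\le2\gamma_T(z)$ and $\|z-t\|\le3\operatorname{dist}(z,T)$.*

(ii) *If $e_R(T,T_k)\to0$ for every $R$, then $T_k\to T$.*

*Proof.* Suppose that $c(p-q)=-\frac12\|p-q\|^2$ and $c(p-s)\ge0$. Writing $p-s=(p-q)+(q-s)$, we find

$$0\le-\tfrac12\|p-q\|^2+\|p-q\|\|q-s\|+\tfrac12\|q-s\|^2,$$

and therefore

$$\|p-q\|\le3\|q-s\|.\tag{6}$$

The first inequality in (i) follows from (3). The second is (6) with $p=t$, $q=z$ and $s\in T$.

For (ii), let $z\in T_k\cap B(0,R)$ and take $t\in T$ as in Theorem 2.1(a). By (i), $\|t\|\le R':=4R+3\operatorname{dist}(0,T)$. Applying (6) with $p=z$, $q=t$ and $s\in T_k$ gives $\|z-t\|\le3\operatorname{dist}(t,T_k)$. Hence $e_R(T_k,T)\le3e_{R'}(T,T_k)\to0$. □

A sequence of functions $\varphi_k$ *epi-converges* to $\varphi$ if the following two conditions hold at every $z$:

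- $\liminf\varphi_k(z_k)\ge\varphi(z)$ for every sequence $z_k\to z$;
- $\limsup\varphi_k(z_k)\le\varphi(z)$ for some sequence $z_k\to z$.

It *Mosco converges* if the first condition also holds for weakly convergent sequences. The *upper epi-limit* is the function $z\mapsto\inf\{\limsup\varphi_k(z_k):z_k\to z\}$. This infimum is attained, and the upper epi-limit is lower semicontinuous. It is convex if the functions $\varphi_k$ are convex (see [3]).

## 3. A canonical autoconjugate representative

Averaging a function with its conjugate, and repeating, is a known device. It is related to Asplund's averaging of norms [2] and to Dress's retraction onto the tight span of a metric space [12, 16]. For representative functions it was considered in [8]. The difficulty is that a function and its conjugate may have different domains, so the iteration may stall before reaching an autoconjugate function.

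We avoid this by starting from a function which is in general not convex. The inequality that we need is a form of the weak additivity of enlargements, due to Burachik and Svaiter [9].

**Lemma 3.1.** *If $T$ is maximal monotone, then $2F_T-c$ is superconjugate.*

*Proof.* Since $F_T$ is convex and majorizes $c$,

$$2F_T(z)+2F_T(w)\ge4F_T\Big(\frac{z+w}2\Big)\ge c(z+w)=c(z)+c(w)+[z,w].\qquad\square$$

**Theorem 3.2.** *Let $T$ be maximal monotone, and define*

$$\psi_0=2F_T-c,\qquad\psi_{j+1}=\tfrac12\big(\psi_j+\psi_j^\sharp\big).\tag{7}$$

*Then $\psi_j$ decreases pointwise to an autoconjugate representative $L_T$ of $T$. Moreover,*

$$c+\gamma_T\le\psi_j^\sharp\le L_T\le\psi_j\le c+2\gamma_T\quad\text{on }Z,\tag{8}$$

$$\psi_j-\psi_j^\sharp\le2^{-j}\gamma_T\quad\text{on }\operatorname{dom}F_T=\operatorname{dom}L_T.\tag{9}$$

*Proof.* We show by induction that $\psi_j$ is superconjugate and $\psi_j\le\psi_0$. For $j=0$ this is Lemma 3.1.

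Assume it for $j$. From $\psi_j\le\psi_0\le c+\iota_T$ we get $\psi_j^\sharp\ge F_T$. From $\psi_j^\sharp\le\psi_j$ we get $\psi_{j+1}\le\psi_j$. Finally, the Fenchel–Young inequality gives

$$\psi_{j+1}(z)+\psi_{j+1}(w)=\tfrac12\big(\psi_j(z)+\psi_j^\sharp(w)\big)+\tfrac12\big(\psi_j^\sharp(z)+\psi_j(w)\big)\ge[z,w].$$

This completes the induction and shows that

$$F_T\le\psi_j^\sharp\le\psi_{j+1}^\sharp\le\psi_{j+1}\le\psi_j\le2F_T-c.$$

All these functions therefore have the domain $\operatorname{dom}F_T$. On that set, $\psi_0-\psi_0^\sharp\le\gamma_T$ and

$$\psi_{j+1}-\psi_{j+1}^\sharp\le\psi_{j+1}-\psi_j^\sharp=\tfrac12\big(\psi_j-\psi_j^\sharp\big),$$

which proves the inequality in (9). Consequently $L_T:=\inf_j\psi_j=\sup_j\psi_j^\sharp$ on all of $Z$, and (8) holds. Furthermore,

$$L_T^\sharp=\big(\inf_j\psi_j\big)^\sharp=\sup_j\psi_j^\sharp=L_T.$$

In particular, $L_T$ is convex and lower semicontinuous. By (8), it majorizes $c$ and equals $c$ exactly on $T$. □

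**Proposition 3.3.** *Let $T\subseteq Z$ be maximal monotone, and let $Z'$, with duality product $c'$, come from a second dual pair.*

(i) *Suppose that $\Lambda:Z\to Z'$ is a bijection and that, for some $\lambda>0$,*
$$c'(\Lambda z-\Lambda w)=\lambda c(z-w),\quad\forall z,w\in Z.$$
*Then $\Lambda(T)$ is maximal monotone and $(L_{\Lambda(T)}-c')\circ\Lambda=\lambda(L_T-c)$. The same identity holds with $F$ or $\sigma$ in place of $L$.*

(ii) *If $T'\subseteq Z'$ is maximal monotone, then so is $T\times T'$, and $L_{T\times T'}(z,z')=L_T(z)+L_{T'}(z')$.*

*Proof.* In (i), both $\Lambda$ and $\Lambda^{-1}$ preserve monotone sets, hence maximal ones. The identity holds for $F$ by (3). By (2) it is inherited by conjugates, and it is also inherited by averages. It therefore holds for $\sigma$, for each function in (7), and for the limit $L$.

In (ii), the supremum (3) for the monotone set $T\times T'$ equals $\gamma_T(z)+\gamma_{T'}(z')$. This is positive outside $T\times T'$, which proves maximality. Conjugation and averaging act separately on the two terms of a sum with separated variables, and the formula follows. □

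The factor $2$ in (8) cannot be improved by any other construction.

**Proposition 3.4.** *Let $T$ be maximal monotone with affine graph. Then $L_T=c+2\gamma_T$. If $0<\gamma_T(z)<+\infty$ for some $z$, then no autoconjugate function is majorized by $c+\kappa\gamma_T$ with $0<\kappa<2$.*

*Proof.* Let $z\in\operatorname{dom}F_T$, $t\in T$ and $w=2t-z$. The reflection through $t$ preserves $T$, so $\gamma_T(w)=\gamma_T(z)$. Also $c(z-w)=4c(z-t)$.

Inserting these points $w$ into (2) and taking the supremum over $t$ gives

$$(\psi_0^\sharp-c)(z)\ge4\gamma_T(z)-2\gamma_T(z).$$

By (8), $L_T=c+2\gamma_T$.

If $\varphi\le c+\kappa\gamma_T$ is autoconjugate, then $\varphi(z)+\varphi(w)\ge[z,w]$ gives $2\kappa\gamma_T(z)\ge-4c(z-t)$ for all $t\in T$. Hence $2\kappa\gamma_T(z)\ge4\gamma_T(z)$. □

## 4. The canonical equilibrium problem and its dual

To a maximal monotone operator $T$ we attach the bifunction $f_T:X\times X\to[-\infty,+\infty]$ given by

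$$f_T(x,y)=\sup_{x^*\in X^*}\big(\langle x^*,y\rangle-L_T(x,x^*)\big).\tag{10}$$

As in [7], a bifunction is *saddle* if it is concave in the first variable and convex in the second. The *mirror* of $f$ is $\hat f(x,y)=-f(y,x)$, and the equilibrium problem for $\hat f$ is the Minty problem for $f$.

**Theorem 4.1.** *Let $T$ be maximal monotone and $f=f_T$.*

(i) *The bifunction $f$ is saddle, and $\varphi_f=\varphi_{\hat f}=L_T$. It is skew-symmetric up to closure, in the sense that $f(x,\cdot)=(\hat f(x,\cdot))^{**}$ for every $x$. In particular, $f\le\hat f$.*

(ii) *One has $x^*\in Tx$ if and only if $f(x,y)\ge\langle x^*,y-x\rangle$ for all $y$. The same is true with $\hat f$ in place of $f$. Moreover, $f(x,x)=0$ for $x\in\operatorname{dom}T$.*

(iii) *The dual bifunction is $\Phi_f=\Phi_{\hat f}=f_{T^{-1}}$. Its own dual, formed in the pair $(X^*,X)$, is $f$.*

(iv) *Let $A$ be a linear homeomorphism of $X$, and let $K:X\to X^*$ be linear with $\langle Kx,x\rangle=0$ for all $x$. Given $a\in X$, $b^*\in X^*$ and $\lambda>0$, set $T'x=\lambda A^*T(Ax+a)+Kx+b^*$. Then*
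$$f_{T'}(x,y)=\lambda f_T(Ax+a,Ay+a)+\langle Kx+b^*,y-x\rangle.$$

(v) *The bifunction of a product of two maximal monotone operators is the sum of their bifunctions, with the convention $+\infty-\infty=-\infty$.*

(vi) *Let $X$ be a Banach space with dual $X^*$. If $\operatorname{dom}T=X$ or $\operatorname{dom}F_T=Z$, then $f$ is real-valued and separately norm continuous, and $f=\hat f$.*

*Proof.* (i) The function $f(x,\cdot)$ is the conjugate of $L_T(x,\cdot)$, so it is convex. The function $f(\cdot,y)$ is a partial supremum of a jointly concave function, so it is concave. By the Fenchel–Moreau theorem,

$$\varphi_{\hat f}(x,x^*)=(f(x,\cdot))^*(x^*)=L_T(x,x^*).\tag{11}$$

This also holds when $L_T(x,\cdot)\equiv+\infty$. By autoconjugacy,

$$\varphi_f(x,x^*)=(\hat f(x,\cdot))^*(x^*)=\sup_{y,y^*}\big(\langle x^*,y\rangle+\langle y^*,x\rangle-L_T(y,y^*)\big)=L_T(x,x^*).\tag{12}$$

Conjugating (12) in $x^*$ gives $(\hat f(x,\cdot))^{**}=f(x,\cdot)$.

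(ii) By (11) and (12), each of the two conditions on the bifunctions says that $L_T(x,x^*)\le\langle x^*,x\rangle$, that is, $x^*\in Tx$. In particular, $f(x,x)\ge0$ on $\operatorname{dom}T$. The reverse inequality follows from $L_T\ge c$.

(iii) Proposition 3.3(i), applied to $\Lambda(x,x^*)=(x^*,x)$, gives $L_{T^{-1}}(x^*,x)=L_T(x,x^*)$. Hence, by (i),

$$\Phi_f(x^*,y^*)=\Phi_{\hat f}(x^*,y^*)=\sup_y\big(\langle y^*,y\rangle-L_{T^{-1}}(x^*,y)\big)=f_{T^{-1}}(x^*,y^*).$$

Applying this identity to $T^{-1}$ proves the second assertion.

(iv) Rewrite (10) as

$$f_T(x,y)=\sup_{x^*}\big(\langle x^*,y-x\rangle-(L_T-c)(x,x^*)\big),\tag{13}$$

and apply Proposition 3.3(i) to $\Lambda(Ax+a,u^*)=(x,\lambda A^*u^*+Kx+b^*)$.

(v) This follows from (10) and Proposition 3.3(ii).

(vi) If $\operatorname{dom}T=X$, then $T$ is locally bounded. For $x^*\in Tx$ and $y^*\in Ty$, (i) and (ii) give

$$\langle x^*,y-x\rangle\le f(x,y)\le\hat f(x,y)\le\langle y^*,y-x\rangle.$$

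If $\operatorname{dom}F_T=Z$, then $L_T$ is finite, hence norm continuous, and

$$-L_T(x,0)\le f(x,y)\le\hat f(x,y)\le L_T(y,0).$$

In both cases $\hat f(x,\cdot)$ is real-valued, convex and locally bounded above. It is therefore continuous, and it coincides with its biconjugate $f(x,\cdot)$. Continuity in the first variable follows by skew-symmetry. □

**Remark 4.2.** Suppose that $x^*\in Tx$ and $-x^*\in\partial h(x)$. By Theorem 4.1(ii), $x$ solves both (EP$_{f_T}$) and its Minty problem. Since $x\in\partial h^*(-x^*)$, parts (ii) and (iii) show that $x^*$ solves both (DEP$_{f_T}$) and its Minty problem. Under the assumptions of (vi), $f_T$ satisfies condition (A) of [7] with $C=X$. The sum rule for subdifferentials then shows that every solution of (EP$_{f_T}$) comes from such a pair $(x,x^*)$. □

**Example 4.3.** Let $T$ be a continuous linear monotone operator on a Banach space, and let $q(x)=\frac12\langle Tx,x\rangle$. From (3),

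$$\gamma_T(x,x^*)=\sup_{d\in X}\big(\langle x^*-Tx,d\rangle-2q(d)\big)=\tfrac12q^*(x^*-Tx).$$

Proposition 3.4 and (13) now give

$$f_T(x,y)=\langle Tx,y-x\rangle+q(y-x)=\tfrac12\langle T(x+y),y-x\rangle.$$

If $T$ is symmetric, this is $q(y)-q(x)$.

For a nonlinear subdifferential $\partial F$, the function $L_T$ may differ from $F(x)+F^*(x^*)$. For instance, if $F=-\ln$, then $\gamma_T(0,0)=1$ and so $L_T(0,0)\le2$, whereas $F(0)=+\infty$.

## 5. Stability of the canonical problem

From now on, $X$ is a reflexive Banach space. For a maximal monotone operator $T$ and $r\ge1$, define

$$U_r(T)=\{z\in B(0,r):\ \gamma_T\le r\text{ on }B(z,1/r)\}.$$

The function $F_T$ is continuous on the interior of its domain, so the union of these sets is $\operatorname{int}\operatorname{dom}F_T$.

Let $z\in U_r(T)$ and $t\in T$. Whenever $\|v\|\le1/r$ we have $c(t-z-v)\ge-r$, that is, $c(t-z)\ge[v,t-z]-c(v)-r$. Taking the supremum over $v$, we obtain the coercivity estimate

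$$c(t-z)\ge\frac{\|t-z\|}r-2r,\quad\forall t\in T.\tag{14}$$

The value $\gamma_{T'}(z)$ is a supremum over the whole graph of $T'$, while $d_R$ controls only a bounded part of that graph. The next lemma shows that distant points do not contribute.

**Lemma 5.1.** *Let $T,T'$ be maximal monotone, $r\ge1$ and $R=90r^2$. If $d_R(T,T')<\delta\le1/(4r)$, then*

$$\gamma_{T'}\le\gamma_T+43r^2\delta\quad\text{on }U_r(T).$$

*Proof.* Fix $z\in U_r(T)$. Since $\gamma_T\ge0$, it suffices to estimate $-c(z-t')$ for those $t'\in T'$ that satisfy $c(z-t')\le0$. We claim that such points satisfy $\|t'-z\|<42r^2$.

Suppose not, and set

$$s=21r^2,\qquad\tau=\frac s{\|t'-z\|}\le\frac12,\qquad p=(1-\tau)z+\tau t'.$$

Then $\|p-z\|=s$. By Theorem 2.1(a) there is $t\in T$ with $c(p-t)=-\frac12d^2$, where $d=\|p-t\|$. Lemma 2.2(i) gives $\operatorname{dist}(z,T)\le\sqrt{2r}$ and $d\le3(s+\sqrt{2r})$. Hence

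$$\|t\|\le r+4s+3\sqrt{2r}\le R,$$

so some point of $T'$ lies within $\delta$ of $t$. The monotonicity of $T'$ and (5) yield $c(t'-t)\ge-\delta(\|t'-t\|+1)$. Since $\|t'-t\|\le\|t'-z\|+d$, it follows that

$$\tau c(t'-t)\ge-\delta(s+d+1).$$

By (14), $c(z-t)\ge(s-d)/r-2r$. Using (1) and $c(z-t')\le0$, we get

$$-\tfrac12d^2\ge(1-\tau)c(z-t)+\tau c(t'-t)\ge\frac s{2r}-\frac dr-2r-\delta(s+d+1).$$

Therefore

$$\frac s{4r}\le-\tfrac12d^2+2d+2r+1\le2r+3\le5r.$$

This contradicts $s=21r^2$ and proves the claim.

In particular $\|t'\|\le R$, so there is $t_1\in T$ with $\|t_1-t'\|<\delta$. By (5),

$$-c(z-t')\le-c(z-t_1)+\delta(42r^2+1)\le\gamma_T(z)+43r^2\delta.\qquad\square$$

If $z\in U_r(T)$, then $B(z,1/(2r))\subseteq U_{2r}(T)$. Applying the lemma with $2r$ in place of $r$, we deduce that

$$U_r(T)\subseteq U_{2r}(T')\quad\text{whenever}\quad d_{360r^2}(T,T')<\frac1{172r^2}.\tag{15}$$

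**Theorem 5.2.** *For every $r\ge1$ and $\varepsilon>0$ there exist $R,\delta>0$, depending only on $r$ and $\varepsilon$, with the following property. If $T,T'$ are maximal monotone operators on a reflexive Banach space and $d_R(T,T')<\delta$, then*

$$|L_T-L_{T'}|\le\varepsilon\quad\text{on }U_r(T).$$

*Proof.* Let $\psi_j$ and $\psi_j'$ be the sequences (7) for $T$ and $T'$. We prove the following statement by induction on $j$.

(H$_j$) *For all $r\ge1$ and $\varepsilon>0$ there exist $R,\delta>0$, depending only on $j,r,\varepsilon$, such that for every pair $T,T'$ with $d_R(T,T')<\delta$ one has $\psi_j'\le\psi_j+\varepsilon$ on $U_r(T)$.*

Lemma 5.1 gives (H$_0$). Assume (H$_j$). By (7), it is enough to prove the same statement for the conjugates $\psi_j^\sharp$ and $(\psi_j')^\sharp$.

Let $\varepsilon\le1$ and $z\in U_r(T)$, and let $T'$ be as in (15). The letter $M$ will denote various constants depending only on $r$. By (8) and (15), the functions $F_{T'}$, $(\psi_j')^\sharp$ and $\psi_j'$ are bounded in absolute value by $M$ on $B:=B(z,1/(2r))$. Choose $w$ such that

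$$[z,w]-\psi_j'(w)\ge(\psi_j')^\sharp(z)-\varepsilon.\tag{16}$$

For $\|v\|\le1/(2r)$ this implies

$$[v,w]\le(\psi_j')^\sharp(z+v)-(\psi_j')^\sharp(z)+1,$$

so $\|w\|\le M$. Then (8) and (16) give

$$-M\le c(w)\le F_{T'}(w)\le\psi_j'(w)\le M.$$

The point $w$ may lie on the boundary of $\operatorname{dom}F_{T'}$, so we replace it by $w_\tau=(1-\tau)w+\tau z$, with $0<\tau<1$. Induction in (7) shows that $\psi_j'+2^{-j}c$ is convex. Hence, by (1),

$$\psi_j'(w_\tau)\le(1-\tau)\psi_j'(w)+\tau\psi_j'(z)+2^{-j}\tau(1-\tau)c(z-w)\le\psi_j'(w)+M\tau.$$

We can therefore fix $\tau$, depending only on $r$ and $\varepsilon$, such that

$$[z,w_\tau]-\psi_j'(w_\tau)\ge(\psi_j')^\sharp(z)-2\varepsilon.$$

By convexity, $F_{T'}\le M$ on $(1-\tau)w+\tau B=B(w_\tau,\tau/(2r))$. Thus $w_\tau\in U_{r'}(T')$ for some $r'$ depending only on $r$ and $\varepsilon$.

Now apply (H$_j$) with the parameters $r'$ and $\varepsilon$, and with the roles of $T$ and $T'$ exchanged. After increasing $R$ and decreasing $\delta$, we have $\psi_j(w_\tau)\le\psi_j'(w_\tau)+\varepsilon$. Consequently,

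$$\psi_j^\sharp(z)\ge[z,w_\tau]-\psi_j(w_\tau)\ge(\psi_j')^\sharp(z)-3\varepsilon.$$

Since $\varepsilon$ is arbitrary, (H$_{j+1}$) follows.

Finally, choose $j$ with $2^{-j}r\le\varepsilon/2$. By (8), (9) and (H$_j$), for suitable $R$ and $\delta$ we have

$$L_{T'}\le\psi_j'\le\psi_j+\varepsilon/2\le L_T+\varepsilon\quad\text{on }U_r(T).$$

The opposite inequality follows from (15), by exchanging $T$ and $T'$ and replacing $r$ with $2r$. □

**Corollary 5.3.** *Let $X$ be reflexive, and let $T_k\to T$, all these operators being maximal monotone. Then $L_{T_k}\to L_T$ locally uniformly on $\operatorname{int}\operatorname{dom}F_T$. If $\operatorname{dom}F_T=Z$, then also $f_{T_k}\to f_T$ and $\Phi_{f_{T_k}}\to\Phi_{f_T}$ pointwise.*

*Proof.* The first assertion follows from Theorem 5.2, because $U_{2r}(T)$ is a neighborhood of each point of $U_r(T)$.

Suppose that $\operatorname{dom}F_T=Z$. Then $L_{T_k}\to L_T$ everywhere, and (10) gives $\liminf f_{T_k}\ge f_T$. By Theorem 4.1(i) and (vi),

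$$\limsup f_{T_k}(x,y)\le-\liminf f_{T_k}(y,x)\le-f_T(y,x)=f_T(x,y).$$

For the dual bifunctions, apply this to $T_k^{-1}\to T^{-1}$ and use Theorem 4.1(iii). □

**Remark 5.4.** The condition $\operatorname{dom}F_T=Z$ holds if $T$ is everywhere defined and strongly monotone with constant $\mu>0$. Indeed, (3) then gives $\gamma_T(x,x^*)\le\|x^*-u^*\|^2/(4\mu)$ for every $u^*\in Tx$. □

## 6. The operators at which stability is possible

We now show that, when $\operatorname{dom}F_T$ has empty interior, a small perturbation of $T$ can force all representatives down to the smallest possible value near a prescribed point. The perturbation will at first be only approximately monotone. The following lemma corrects this, using the minimality argument familiar from [21, 17].

**Lemma 6.1.** *Let $X$ be reflexive, $\nu\ge0$, and let $N\subseteq Z$ be a nonempty set such that $c(w-w')\ge-2\nu$ for all $w,w'\in N$. Then some maximal monotone operator $T'$ meets $B(w,\sqrt{2\nu})$ for every $w\in N$.*

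*Proof.* The function $c+\nu+\iota_N$ is superconjugate. The infimum of a chain of superconjugate functions majorizes $c$ and is superconjugate. By Zorn's lemma, there is a minimal superconjugate function $\varphi\le c+\nu+\iota_N$.

Lowering the value of $\varphi$ at a single point $z$ to $\max\{\varphi^\sharp(z),c(z)\}$ preserves superconjugacy. Hence $\varphi=\max\{\varphi^\sharp,c\}$. At a point where $\varphi(z)=c(z)$ we have $\varphi^\sharp(z)\ge[z,z]-c(z)=c(z)$. It follows that $\varphi=\varphi^\sharp$.

By Theorem 2.1(b), $\varphi$ represents a maximal monotone operator $T'$. By (4), $\gamma_{T'}\le\varphi-c\le\nu$ on $N$. The conclusion follows from Lemma 2.2(i). □

**Proposition 6.2.** *Let $X$ be reflexive, and let $T$ be maximal monotone with $\operatorname{int}\operatorname{dom}F_T=\emptyset$. For every $z\in\operatorname{dom}F_T$ there exist maximal monotone operators $T_k\to T$ and points $z_k\to z$ such that*

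$$\limsup\sigma_{T_k}(z_k)\le F_T(z).$$

*Proof.* By Proposition 3.3(i), applied to a translation, we may assume that $z=0$. Put $a=F_T(0)\ge0$, so that $c\ge-a$ on $T$. Fix $R\ge1$ and $0<\varepsilon\le1$. By Lemma 2.2(ii), it suffices to find a maximal monotone operator $T'$ and a point $z'$ such that

$$e_R(T,T')\le\varepsilon,\qquad\|z'\|\le\varepsilon,\qquad\sigma_{T'}(z')\le a+2\varepsilon.\tag{17}$$

*Step 1: distant points of $T$ whose directions almost cancel.* For $\eta>0$, let

$$E=\{t/\|t\|:\ t\in T,\ \|t\|\ge1/\eta,\ c(t)\le\eta\|t\|\}.$$

We claim that $0$ lies in the closed convex hull of $E$.

Otherwise, by separation and reflexivity, there exist $v\in B(0,\eta/2)$ and $0<\beta\le\eta/2$ such that $[v,\cdot]\le-\beta$ on $E$. This is also true, trivially, if $E$ is empty. Let $v'\in B(v,\beta)$ and $t\in T$, and note that $\|v'\|\le\eta$. There are three cases.

- If $\|t\|<1/\eta$, then $[v',t]-c(t)\le1+a$.
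- If $c(t)>\eta\|t\|$, then $[v',t]-c(t)\le0$.
- In the remaining case $t/\|t\|\in E$, so $[v',t]\le0$ and $[v',t]-c(t)\le a$.

Thus $F_T\le1+a$ on $B(v,\beta)$, contrary to the assumption.

The claim provides finitely many points $t_i\in T$ and weights $\lambda_i\ge0$, with sum $1$, such that

$$\|t_i\|\ge\frac1\eta,\qquad c(t_i)\le\eta\|t_i\|,\qquad\Big\|\sum_i\lambda_i\frac{t_i}{\|t_i\|}\Big\|\le\eta.\tag{18}$$

*Step 2: a small displacement that raises $c$.* Let $J:X\to X^*$ and $J_*:X^*\to X$ be selections of the normalized duality mappings. For $\ell>0$, put $\theta=(a+\varepsilon)/\ell^2$ and define

$$\Theta(x,x^*)=(x+\theta J_*y^*,\,y^*),\qquad\text{where }y^*=x^*+\theta Jx.$$

The map $\Theta$ changes first the second component and then the first, each time by a monotone function of the other component. Therefore

$$c(\Theta p-\Theta p')\ge c(p-p'),\quad\forall p,p'\in Z.\tag{19}$$

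Let $p=(x,x^*)$ have norm $\ell$, and put $n=\|(x,y^*)\|$. Then

$$|n-\ell|\le\theta\ell,\qquad\|\Theta p-p\|=\theta n,\qquad c(\Theta p)=c(p)+\theta n^2.$$

We can thus fix $\ell$ so large that, whenever $\|p\|=\ell$,

$$\|\Theta p-p\|\le\frac\varepsilon{4R},\qquad|c(\Theta p)-c(p)-a-\varepsilon|\le\frac\varepsilon4.\tag{20}$$

*Step 3: an almost monotone set.* The numbers $R$, $\varepsilon$ and $\ell$ are now fixed. We write $o(1)$ for quantities that tend to $0$ as $\eta\to0$, uniformly in all indices and points involved. Take $\eta\le1/\ell$ and $t_i,\lambda_i$ as in (18), and set

$$\tau_i=\frac\ell{\|t_i\|}\le\ell\eta,\qquad p_i=\tau_it_i,\qquad w_i=\Theta p_i.$$

We have $-a\ell\eta\le\tau_ic(t_i)\le\ell\eta$. Hence $\tau_ic(t_i)=o(1)$ and $c(p_i)=o(1)$. By the monotonicity of $T$,

$$[p_i,p_j]\le\tau_i\tau_j\big(c(t_i)+c(t_j)\big)=o(1).$$

Together with (19), this gives $c(w_i-w_j)\ge-2\nu$ for all $i,j$, where $0\le\nu=o(1)$.

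For $t\in T$, monotonicity also gives $[p_i,t]\le\tau_i(c(t_i)+c(t))$. Hence

$$c(p_i-t)\ge c(p_i)+(1-\tau_i)c(t)-\tau_ic(t_i)\ge-a+o(1).$$

If in addition $\|t\|\le R$, then (20) yields

$$c(w_i-t)=c(p_i-t)+c(w_i)-c(p_i)-[w_i-p_i,t]\ge\frac\varepsilon2+o(1).$$

For small $\eta$, therefore, the set $N$ consisting of $T\cap B(0,R)$ and the points $w_i$ satisfies the assumption of Lemma 6.1.

*Step 4: conclusion.* Let $T'$ be given by Lemma 6.1. Then $e_R(T,T')\le\sqrt{2\nu}=o(1)$. Choose $w_i'\in T'\cap B(w_i,\sqrt{2\nu})$ and set $z'=\sum_i\lambda_iw_i'$. By (18) and (20),

$$\|z'\|\le\ell\eta+\frac\varepsilon4+o(1).$$

The function $\sigma_{T'}$ is convex and equals $c$ on $T'$. Since $\|w_i\|\le\ell+1$, (5) and (20) give

$$\sigma_{T'}(z')\le\sum_i\lambda_ic(w_i')=\sum_i\lambda_ic(w_i)+o(1)\le a+\frac{5\varepsilon}4+o(1).$$

Thus (17) holds when $\eta$ is small enough. □

We can now prove the main result. Recall that $L_T$ is the Fitzpatrick transform of $f_T$ and, after exchanging the variables, also that of the dual bifunction $\Phi_{f_T}$.

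**Theorem 6.3.** *Let $X$ be a reflexive Banach space and $T:X\rightrightarrows X^*$ a maximal monotone operator. The following are equivalent.*

(a) *The set $\operatorname{dom}F_T$ has an interior point, or $T$ has only one representative.*

(b) *For every sequence of maximal monotone operators $T_k$ converging to $T$ in the bounded Hausdorff sense, $L_{T_k}$ Mosco converges to $L_T$.*

(c) *For every such sequence, one can choose representatives $\varphi_k$ of $T_k$ that epi-converge to some function.*

*Proof.* (a) ⇒ (b). Let $\bar L$ be the upper epi-limit of the functions $L_{T_k}$. It is convex and lower semicontinuous, and $\bar L\ge c$ because $c$ is continuous. Each $t\in T$ is a limit of points $t_k\in T_k$, so $\bar L(t)\le\lim c(t_k)=c(t)$. Thus $\bar L$ is a representative of $T$.

We claim that $\bar L\le L_T$. This is clear if $T$ has only one representative. Otherwise, let $z_0$ be an interior point of $\operatorname{dom}F_T=\operatorname{dom}L_T$. By Corollary 5.3, $\bar L\le L_T$ on the interior of this set. For $z\in\operatorname{dom}L_T$ and $0<\tau<1$, the point $z_\tau=(1-\tau)z+\tau z_0$ is interior. Hence

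$$\bar L(z)\le\liminf_{\tau\to0^+}\bar L(z_\tau)\le\liminf_{\tau\to0^+}\big((1-\tau)L_T(z)+\tau L_T(z_0)\big)=L_T(z).$$

So for every $z$ there is a sequence $z_k\to z$ with $\limsup L_{T_k}(z_k)\le L_T(z)$. If $z\in\operatorname{dom}L_T$ and $w_k$ converges weakly to $w$, autoconjugacy gives

$$\liminf L_{T_k}(w_k)\ge\liminf\big([w_k,z_k]-L_{T_k}(z_k)\big)\ge[w,z]-L_T(z).$$

The supremum of the right-hand side over $z$ is $L_T^\sharp(w)=L_T(w)$. This proves (b).

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Suppose that (a) fails. Then $F_T(z)<\sigma_T(z)=F_T^\sharp(z)$ for some $z$. Hence there are $z,w\in\operatorname{dom}F_T$ with

$$F_T(z)+F_T(w)<[z,w].\tag{21}$$

Apply Proposition 6.2 at $z$ and at $w$, and interlace the two sequences of operators. We obtain $T_k\to T$, $z_k\to z$ and $w_k\to w$ such that

$$\limsup_{k\text{ odd}}\sigma_{T_k}(z_k)\le F_T(z),\qquad\limsup_{k\text{ even}}\sigma_{T_k}(w_k)\le F_T(w).$$

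Assume that some representatives $\varphi_k$ of $T_k$ epi-converge to a function $\varphi$. Since $\varphi_k\le\sigma_{T_k}$, the odd indices give $\varphi(z)\le F_T(z)$.

Choose $v_k\to z$ with $\limsup\varphi_k(v_k)\le\varphi(z)$. By (4) and the definition of $\sigma_{T_k}$,

$$\varphi_k(v_k)\ge F_{T_k}(v_k)\ge[v_k,w_k]-\sigma_{T_k}(w_k).$$

The even indices now give $\varphi(z)\ge[z,w]-F_T(w)$. The two bounds on $\varphi(z)$ contradict (21). □

For linear operators the criterion takes a simple form. The approximating operators $T_k$ are still allowed to be nonlinear.

**Corollary 6.4.** *A continuous linear monotone operator $T$ on a reflexive Banach space satisfies the conditions of Theorem 6.3 if and only if it is strongly monotone or skew.*

*Proof.* If $T$ is strongly monotone, then $\operatorname{dom}F_T=Z$ by Remark 5.4. If $T$ is skew, Example 4.3 gives $F_T=c+\iota_T\ge\sigma_T$, so there is only one representative.

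Conversely, suppose that $z\in U_r(T)$ for some $r$. Adding the inequalities (14) for $t$ and $-t$, we get

$$c(t)\ge\frac{\|t\|}r-2r-c(z),\quad\forall t\in T.$$

Thus $\langle Tx,x\rangle\ge1$ on a sufficiently large sphere, and $T$ is strongly monotone by homogeneity.

If instead $T$ has only one representative, then $F_T=L_T$. By Proposition 3.4, $\gamma_T$ takes only the values $0$ and $+\infty$. In the notation of Example 4.3,

$$\gamma_T(0,q'(x))=\tfrac12q^*(q'(x))=\tfrac12q(x).$$

Hence $q=0$, that is, $T$ is skew. □

The obstruction can be seen directly on the bifunctions.

**Example 6.5.** On $\mathbb R^2$, consider the operators

$$T_k(x_1,x_2)=\Big(x_1+(-1)^k\frac{|x_2|}k,\ \frac{x_2}{4k^2}\Big).$$

With $d=x-y$, we have

$$\langle T_kx-T_ky,d\rangle\ge\Big(|d_1|-\frac{|d_2|}{2k}\Big)^2.$$

So $T_k$ is monotone and, being continuous, maximal monotone. The sequence converges uniformly on bounded sets to the projection $(x_1,x_2)\mapsto(x_1,0)$, which is the gradient of $\frac12x_1^2$.

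Let $f_k$ be any real-valued saddle bifunction that vanishes on the diagonal and satisfies $f_k(x,y)\ge\langle T_kx,y-x\rangle$. Such bifunctions exist by Theorem 4.1. For $y_\tau=(1-\tau)y+\tau x$ with $0<\tau<1$, concavity gives

$$0=f_k(y_\tau,y_\tau)\ge(1-\tau)\tau\langle T_ky,x-y\rangle+\tau f_k(x,y_\tau).$$

Dividing by $\tau$ and letting $\tau\to0^+$, we obtain $f_k(x,y)\le\langle T_ky,y-x\rangle$.

Put $e=(1,0)$. For odd $k$ we have $T_k(1,\pm k)=(0,\pm1/(4k))$, and convexity in the second variable yields

$$f_k(0,e)\le\tfrac12\big(f_k(0,(1,k))+f_k(0,(1,-k))\big)\le\tfrac14.$$

For even $k$ we have $T_k(0,\pm k)=(1,\pm1/(4k))$, and concavity in the first variable yields

$$f_k(0,e)\ge\tfrac12\big(f_k((0,k),e)+f_k((0,-k),e)\big)\ge\tfrac34.$$

Hence the sequence $f_k(0,e)$ does not converge, however the bifunctions are chosen.

**Remark 6.6.** In infinite dimensions, the bounded Hausdorff convergence in Theorem 6.3 cannot be weakened to graph convergence, which only requires each point of $T$ to be a limit of points of $T_k$. If $X$ is reflexive, separable and infinite-dimensional, then for graph convergence both (b) and (c) are equivalent to $F_T=\sigma_T$.

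To see this, let $\{t_i\}$ be dense in $T$ and let $z\in\operatorname{dom}F_T$. Since $X$ is infinite-dimensional, the Hahn–Banach theorem gives, for each $k$, a point $v\in Z$ with $c(v)=\gamma_T(z)$ and $[v,t_i-z]=0$ for $i\le k$. The set $\{t_1,\dots,t_k,z+v,z-v\}$ is monotone. Any maximal monotone extension $T_k$ of it satisfies

$$\sigma_{T_k}(z)\le\tfrac12\big(c(z+v)+c(z-v)\big)=F_T(z).$$

Thus, for graph convergence, Proposition 6.2 holds with no assumption on $\operatorname{dom}F_T$. The parts of the proof of Theorem 6.3 that concern uniqueness of the representative apply unchanged. □
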